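# An Efficient Randomized Approximation Scheme for the Stochastic Power Cover Problem with Fixed Attenuation Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic power cover (SPC) problem, $m$ sensors serve $n$ users in two stages, and the users to be covered are determined by one of $k$ explicitly listed scenarios. A disk of radius $r$ consumes power proportional to $r^\alpha$, paid in full in the stage in which the disk is chosen. Cao introduced this problem in the plane and gave an $O(\alpha)$-approximation. For every fixed $\alpha\ge1$ and every fixed dimension $d$, we give a randomized algorithm with expected ratio $1+\varepsilon$ that uses $f(\varepsilon,\alpha,d)\cdot(nmk)^{O(1)}$ operations on real numbers. The number of scenarios, their probabilities and their cost coefficients are arbitrary. We also show that the planar problem is APX-hard when $\alpha$ is part of the input.

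**Keywords:** Power cover · Stochastic optimization · Approximation scheme · Multiplicative weights

## 1 Introduction

In the minimum power cover (MPC) problem, we are given users and sensors in the plane. A sensor that covers the disk of radius $r$ around itself consumes power $c\cdot r^\alpha$, where $c>0$ and the attenuation coefficient $\alpha\ge1$ are constants. All users must be covered with the least total power. The problem is NP-hard for every $\alpha>1$ [2]. Charikar and Panigrahy [3] obtained a constant ratio by the primal-dual method. Polynomial time approximation schemes (PTASs) were given by Lev-Tov and Peleg [4] for $\alpha=1$ and by Bilò et al. [5] for every fixed $\alpha$. Recently, Grandoni, Gupta and Yadav [6] gave a randomized PTAS for the related sum of radii problem in general metrics. Prize-collecting [7], partial [8] and submodular penalty [9] versions of MPC have also been studied. In all of these problems the users are known in advance.

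Two-stage stochastic optimization models uncertain demand. Some resources are bought when only the distribution of the demand is known, and the rest are bought after the demand is revealed. Ravi and Sinha [10] studied set cover in this model. Shmoys and Swamy [11] showed that an LP-based approximation for set cover extends to two stages with the loss of a factor 2.

The closest work to ours is that of Cao [1], who introduced the two-stage, finite-scenario stochastic power cover (SPC) problem and presented a primal-dual $O(\alpha)$-approximation. A constant ratio independent of $\alpha$ follows by combining [11] with the LP rounding of Chan et al. [12] for weighted disk cover. We know of no earlier approximation scheme for SPC when the number $k$ of scenarios is part of the input.

We give such a scheme for every fixed $\alpha$ and fixed dimension (Theorem 1). It is randomized, and the exponent of its running time is an absolute constant. The factor depending on $\varepsilon$ is very large, and we do not optimize it. Some restriction on $\alpha$ is needed, since the planar problem is APX-hard when $\alpha$ is part of the input (Theorem 2).

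The difficulty is that a dynamic program over a subdivision of the plane must know which scenarios have already covered the current cell with a large disk. Recording this directly takes $2^k$ states. We instead attach short labels to the cells, and every scenario derives its decisions from the labels on the path to the cell. A label says how to correct a shared estimate on a few sampled scenarios. We prove that a near-optimal solution needs only $(\log\log(nmk))^{O_{\varepsilon,\alpha,d}(1)}$ symbols on each path, so the labels can be enumerated.

Several ingredients come from earlier work. Shifted grids go back to Hochbaum and Maass [13] and are used for MPC in [4,5]. Randomly offset radius scales, repeated payment for a cut ball, and discarding balls that cannot be useful all appear in [6]. Enumerating the behavior of an optimal solution on a sample is the method of Arora, Karger and Karpinski [14]. Correcting a multiplicative-weights estimate only on inaccurate queries, and counting the corrections with an entropy potential, follows Hardt and Rothblum [15].

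Section 2 defines the problem and reduces it to a problem on trees. Section 3 presents the algorithm, its analysis and the hardness result. Section 4 concludes.

## 2 Stochastic Power Cover Problem

An instance consists of a set $U\subset\mathbb R^d$ of $n$ users, a set $S\subset\mathbb R^d$ of $m$ sensors, a first-stage set $U_0\subseteq U$, a coefficient $c_0>0$, and $k$ scenarios. Scenario $j$ has a user set $U_j\subseteq U$, a probability $p_j$ and a coefficient $c_j>0$. A *disk* is a closed ball centered at a sensor.

A solution consists of sets of disks $\mathcal F_0,\dots,\mathcal F_k$. It is feasible if, for every $j\ge1$, each user of $U_j\cap U_0$ is covered by $\mathcal F_0\cup\mathcal F_j$ and each user of $U_j\setminus U_0$ is covered by $\mathcal F_j$. Let $P(\mathcal F)$ be the sum of the $\alpha$-th powers of the radii in $\mathcal F$, and call $w_j=p_jc_j/c_0$ the *weight* of scenario $j$. After division by $c_0$, the objective is
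$$\min\quad P(\mathcal F_0)+\sum_{j=1}^k w_jP(\mathcal F_j).$$
For $d=2$ this is the integer program (IP) of [1]. As in that program, a second-stage disk is paid in full. Only the largest disk of a sensor matters in each $\mathcal F_j$.

We write $OPT$ for the optimal value and fix $\varepsilon\in(0,1)$. Running time counts operations on real numbers, including exponentials, logarithms, rounding and uniform random draws.

**Lemma 1.** *At the loss of a factor $1+\varepsilon$, an instance reduces to at most $k+1$ instances, each with at most $k$ scenarios and with all weights in $[\varepsilon/k,1/\varepsilon]$.*

*Proof.* Call $j$ small if $w_j<\varepsilon/k$ and large if $w_j>1/\varepsilon$. Form a main instance by deleting the small scenarios and replacing each large scenario by one with users $U_j\cap U_0$ and weight 1. Form an auxiliary instance on $U_j$ for each small $j$, and on $U_j\setminus U_0$ for each large $j$. An auxiliary instance has an empty first-stage set and one scenario of weight 1.

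Given solutions to these instances, move the disks of the replaced scenarios to the first stage, and use the auxiliary solutions for the small and large scenarios. The result is feasible. Its cost is at most the main cost plus the auxiliary costs multiplied by the respective $w_j$. If $(\mathcal F_j)$ is optimal for the original instance, the same combination of the optimal values is at most
$$OPT+\sum_{j\text{ small}}w_jP(\mathcal F_0)+\sum_{j\text{ large}}P(\mathcal F_j)\le(1+\varepsilon)OPT.\qquad\square$$

We next define a *tree instance*. It has a rooted forest of height at most $h$ in which every node has at most $B$ children and no root is a leaf. Let $ch(v)$ be the set of children of $v$, and let $T_v$ be the subtree rooted at $v$. Ancestors are always proper.

Every node has a *scale* $b_v>0$, at most that of its parent, with equality for leaves. Every internal node has a monotone subadditive price function $a_v$ on the subsets of $ch(v)$. For a parameter $\Gamma\ge1$, it satisfies
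$$a_v(\emptyset)=0,\qquad b_v\le a_v(E)\le\Gamma b_v\quad(E\neq\emptyset).$$

A *plan* $X$ selects a set $X_v\subseteq ch(v)$ at each internal node. It *covers* a node if that node or one of its ancestors is selected. Its price is $a(X)=\sum_va_v(X_v)$, and $a(X|T_v)$ is the part of this sum over $T_v$. To *buy* $v$ means to select all children of $v$ if $v$ is internal, and to select $v$ if it is a leaf. This covers all leaves of $T_v$ and adds at most $\Gamma b_v$ to the price.

Let $N$ be a set of leaves. For a leaf $u$ with parent $v$, put $C_u(N)=a_v(\{u\})$ if $u\in N$ and $C_u(N)=0$ otherwise. For an internal node, put
$$C_v(N)=\min_{E\subseteq ch(v)}\Big\{a_v(E)+\sum_{u\in ch(v)\setminus E}C_u(N)\Big\}.\tag{1}$$
By subadditivity of the prices, (1) is the least price of a plan inside $T_v$ that covers $N\cap T_v$. Each $C_v$ is monotone and subadditive, and $C_v(N)\le\Gamma b_v$. Let $C(N)$ be the sum of $C_v(N)$ over the roots.

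Scenario $j$ has a weight $w_j>0$ and sets of leaves $H_j\subseteq N_j$. It needs all leaves of $N_j$, and those of $H_j$ must be covered in the second stage. Let $N_j(X)$ consist of $H_j$ and the leaves of $N_j$ not covered by $X$. The objective is
$$\Phi(X)=a(X)+\sum_jw_jC(N_j(X)),\qquad \mathrm{opt}=\min_X\Phi(X).$$

**Lemma 2.** *Consider an instance with at most $k$ scenarios, weights in $[\varepsilon/k,1/\varepsilon]$ and $OPT>0$. In time $f(\varepsilon,\alpha,d)(nmk)^{O(1)}$ one can build a random tree instance with the following properties.*

1. *$B$ and $\Gamma$ depend only on $\varepsilon,\alpha,d$. There are at most $n(h+1)$ nodes, and $2^h\le8nmk^4/\varepsilon^6$.*
2. *Every plan $X$ yields, within the same time bound, a feasible solution of cost at most $\Phi(X)$.*
3. *$\mathbb E[\mathrm{opt}]\le(1+\varepsilon)^2(1+\sqrt d\,\varepsilon)^\alpha OPT$.*

*Proof.* Delete the users that occur in no scenario. Let $\rho>0$ be the largest distance from a user to its nearest sensor. Then $(\varepsilon/k)\rho^\alpha\le OPT\le nk\rho^\alpha/\varepsilon$. Hence all radii of an optimal solution are at most $\rho_+=nk^2\rho/\varepsilon^2$. Raise its radii, of which there are at most $2km$, to at least $\rho_-=\varepsilon^3\rho/(2k^2m)$. This adds at most $2km\rho_-^\alpha/\varepsilon\le\varepsilon\,OPT$. Call the result the reference solution.

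Let $\kappa=\lceil2(1+2/\varepsilon)^d/\varepsilon\rceil$, choose $\tau$ uniformly from $\{0,\dots,\kappa-1\}$, and put $\Delta_i=\rho_+2^{\tau-\kappa i}$. Let $h$ be the least index with $\Delta_h\le\varepsilon\rho_-$. Then $h\geq 1$ and $2^h\le4\rho_+/(\varepsilon\rho_-)=8nmk^4/\varepsilon^6$. Take nested grids with side lengths $\Delta_0,\dots,\Delta_h$, all shifted by one uniform vector in $[0,\Delta_0)^d$.

The roots are the level-0 cells that contain users. A node of level $i$ is internal if $i<h$ and one of its users is within distance $\Delta_i/\varepsilon$ of a sensor. Its children are then its level-$(i+1)$ subcells that contain users. All roots are internal, and we may take $B=2^{\kappa d}$.

Let $v$ be internal of level $i$, and put $b_v=\Delta_{i+1}^\alpha$. The price of a group of children is the least $r^\alpha$ over the disks of radius $r\ge\Delta_{i+1}$ that contain all users of the group. Let $a_v(E)$ be the least total price of a partition of $E$ into groups. This function is monotone and subadditive, and we may take $\Gamma=(2^\kappa(1/\varepsilon+\sqrt d))^\alpha$. Let $N_j$ be the set of leaves meeting $U_j$, and $H_j$ the set of leaves meeting $U_j\setminus U_0$. This proves property 1. For property 2, use the disks that define the prices of $X$ and of cheapest plans for the sets $N_j(X)$.

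For property 3, assign a reference disk of radius $r$ to the level $i<h$ with $\Delta_{i+1}\le\varepsilon r<\Delta_i$. Every cell of level at most $i$ that contains a user of this disk is an internal node. At each such node of level $i$, add the children containing users of the disk to the plan of the disk's stage or scenario. Each addition costs at most
$$(r+\sqrt d\,\Delta_{i+1})^\alpha\le(1+\sqrt d\,\varepsilon)^\alpha r^\alpha.$$
Doing this for all reference disks gives a first-stage plan $X$ and, for each $j$, a plan covering $N_j(X)$.

It remains to count the additions. Given $\tau$, the disk meets at most $(1+2r/\Delta_i)^d$ cells of level $i$ in expectation. The integer $g=\lceil\log_2(\Delta_i/(\varepsilon r))\rceil-1$ is uniform on $\{0,\dots,\kappa-1\}$, and $r/\Delta_i<2^{-g}/\varepsilon$. By convexity, the expected number of cells is at most
$$\frac1\kappa\sum_{g=0}^{\kappa-1}\Big(1+\frac{2^{1-g}}\varepsilon\Big)^d\le1+\frac1\kappa\sum_{g\ge0}2^{-g}\Big(1+\frac2\varepsilon\Big)^d\le1+\varepsilon.\qquad\square$$

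We also use Hoeffding's lemma.

**Lemma 3** ([16]). *If a random variable $\phi$ takes values in $[0,\bar\phi]$, then $\ln\mathbb E[e^{x\phi}]\le x\,\mathbb E[\phi]+x^2\bar\phi^2/8$ for every real $x$.*

## 3 Algorithm for the SPC Problem

The algorithm works on a tree instance $I$ and has four steps. Step 1 reduces the task to an additive approximation. Step 2 leaves each scenario a bounded number of decisions on each path. Step 3 defines how labels determine these decisions, and Step 4 finds the best labels.

We use the following constants, which depend only on $\varepsilon$, $B$ and $\Gamma$:
$$\lambda=\Gamma^2/\varepsilon,\qquad \bar s=\lceil6B\Gamma/\varepsilon\rceil,\qquad K=4+6B\lambda(3B)^{\bar s},\qquad\eta=\varepsilon/K,$$
$$\bar t=\lceil12\Gamma^3/\eta^2\rceil,\qquad\Lambda=2\Gamma(2B\Gamma)^{\bar t},\qquad\delta=\frac{\eta}{\Gamma\Lambda},\qquad\Lambda'=\frac{2\Gamma^2\Lambda^2}{\delta},$$
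$$\xi=\frac{\eta}{\Lambda(2B+\Gamma\Lambda(\bar t+1))},\qquad\theta=\frac{4\xi}{\Lambda'},\qquad\beta=\frac2{\theta\xi^3\delta}.$$
The budgets for labels also depend on $h$. With $Y=(h+1)2^{B+1}$, put
$$L_0=\lceil3\Gamma/\eta\rceil,\qquad\ell_q=(L_0+\dots+L_q)\ln Y,\qquad L_{q+1}=\lceil\beta\ell_q\rceil.$$

**Step 1: Force some leaves into the first stage.** Process the nodes bottom-up and mark some of them. At $v$, let $top(v)$ be the set of highest marked nodes in $T_v\setminus\{v\}$. Let $R(v)$ be the set of leaves of $T_v$ outside the subtrees of these nodes. Put
$$z(v)=\sum_{x\in top(v)}b_x+\frac1\lambda\sum_jw_jC_v(N_j\cap R(v)),\tag{2}$$
and mark $v$ if $z(v)>3b_v$. The *generation* of a marked node is one plus its number of marked ancestors.

For $1\le s\le\bar s$, let $A_s$ consist of all marked leaves and all leaves in subtrees of marked nodes of generation $s$. Obtain the instance $I_s$ from $I$ by replacing each $N_j$ with $H_j\cup(N_j\setminus A_s)$ and adding one scenario with $N=A_s$, $H=\emptyset$ and weight 1.

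Steps 2–4 are applied to one instance $I_s$ and one integer $1\le t\le\bar t$ at a time. In these steps, the scenarios are those of $I_s$.

**Step 2: Restrict the scenarios.** For each $j$, define values $G_j$ and *pivots* bottom-up. At a leaf, $G_j(v)=C_v(N_j)$. An internal node $v$ is a pivot of $j$ if
$$(1+\eta)a_v(E)<\sum_{u\in E}G_j(u)\quad\text{for some }E\subseteq ch(v).$$
At a pivot, $G_j(v)$ is obtained from the values of the children by the minimum in (1). At any other internal node, it is their sum. The generation of a pivot of $j$ is one plus the number of its ancestors that are pivots of $j$.

The *choice nodes* of $j$ are its pivots of generation less than $t$. The *terminals* of $j$ are its pivots of generation $t$ and the leaves of $N_j$ not below such a pivot. Choice nodes and terminals are called *items*. The subtrees of the terminals are disjoint and together contain $N_j$.

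Given a first-stage plan $X$, a terminal $y$ has price $C_y(H_j)$ if $X$ covers $y$, and price $C_y(N_j)$ otherwise. For a node $v$ not strictly below a terminal, define $f_j(v,X)$ as follows. At a terminal it is the price. At a choice node it is given by the minimum in (1), applied to the values $f_j(u,X)$. At any other node it is the sum over the children. Put
$$\Phi^t(X)=a(X)+\sum_jw_j\sum_{v\text{ root}}f_j(v,X).$$

Next define the masses
$$M_j(v)=\sum_{\substack{y\in T_v\\ y\text{ item of }j}}b_y,\qquad\nu(x)=\sum_{j:\ x\text{ item of }j}w_jb_x,\qquad\mu(v)=\sum_{x\in T_v}\nu(x),\qquad V=\sum_x\nu(x).$$
A node is *light* if $\mu(v)<\delta b_v$ and *heavy* if $\mu(v)>b_v/\delta$. The masses and this classification stay fixed from now on.

Finally, *prune* each scenario. Turn its highest choice nodes that are light or heavy into terminals, and discard its items strictly below them. A terminal $y$ now has price $C_y(H_j)$ if it is heavy or covered by $X$, and price $C_y(N_j)$ otherwise. Let $f'_j$ and $\Phi'$ be the resulting versions of $f_j$ and $\Phi^t$. Steps 3 and 4 use the pruned scenarios, whose choice nodes are neither light nor heavy.

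**Step 3: Define the labels and their meaning.** For $1\le q<t$, let $J_q(v)$ be the set of scenarios for which $v$ is a choice node of generation $t-q$. If it is nonempty, draw scenarios $j(q,v,1),\dots,j(q,v,L_q)$ from it with probabilities proportional to their weights. All draws are independent.

A *labeling* has layers $0,\dots,t-1$. Layer 0 is a plan $X$, and each nonempty $X_v$ counts as one symbol at $v$. Layer $q\ge1$ gives each node $v$ a word over the alphabet $\{\mathrm{skip}\}\cup(ch(v)\times\{+1,-1\})$. We require that:

- light nodes have no symbols;
- $v$ has no symbols in layer $q\ge1$ if $J_q(v)=\emptyset$;
- every root-leaf path has at most $L_q$ symbols in layer $q$.

The *$q$-history* of a node $x$ consists of the labels of layers $0,\dots,q$ on the path from its root to $x$, including $x$. Let $\Sigma_q(x)$ be the set of possible $q$-histories. List the symbols of each layer together with their depths, and pad the list to the length of its budget. This shows that
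$$\ln|\Sigma_q(x)|\le\ell_q.\tag{3}$$

A labeling will determine a *decision* $E_j(v)\subseteq ch(v)$ at each choice node $v$ of $j$. Given the decisions, the *run* of $j$ from a node $u$ moves down the tree. At a choice node $y$ it pays $a_y(E_j(y))$ and continues to the children outside $E_j(y)$. At a terminal it pays the price and stops. At any other node it continues to all children. Let $g_j(u)$ be the total payment.

We define the decisions by induction on $q$, so that for $j\in J_q(v)$ the decision $E_j(v)$ depends only on the $q$-history of $v$.

*A linear formula for the runs.* Let $j\in J_q(v)$ and $u\in ch(v)$. The choice nodes of $j$ in $T_u$ belong to layers less than $q$. So the payment $e_y\in[0,\Gamma b_y]$ of the run from $u$ at an item $y\in T_u$ is already defined as a function of the $(q-1)$-history of $y$.

Let $\pi(y)$ be the lowest node that is not light on the path from $v$ to $y$. It exists because $v$ is not light. The nodes below $\pi(y)$ on this path have no symbols. Hence $e_y$ is determined by the $(q-1)$-history of $\pi(y)$, and therefore by that of any $x\in T_{\pi(y)}$. For $x\in T_v$ and $\sigma\in\Sigma_{q-1}(x)$, put
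$$\phi^{j,u}_x(\sigma)=\sum_{y:\ x\in T_{\pi(y)}}\frac{e_y(\sigma)}{\mu(\pi(y))},$$
where $y$ ranges over the items of $j$ in $T_u$. If $\sigma_x$ is the $(q-1)$-history of $x$ in a labeling, exchanging the order of summation gives
$$g_j(u)=\sum_{x\in T_v}\nu(x)\,\phi_x^{j,u}(\sigma_x).\tag{4}$$

*Reading layer $q$.* Keep a distribution $Q_x$ on $\Sigma_{q-1}(x)$ for every node $x$, initially uniform. These distributions give the estimates
$$\hat g_j(u)=\sum_{x\in T_v}\nu(x)\,\mathbb E_{\sigma\sim Q_x}[\phi_x^{j,u}(\sigma)].$$
Read the words of layer $q$, parents before children. A skip does nothing. Suppose that the $i$-th symbol at $v$ is $(u,\chi)$, and let $j=j(q,v,i)$. Then perform an *update*: for every $x\in T_v$, multiply each $Q_x(\sigma)$ by $\exp(\chi\theta\phi_x^{j,u}(\sigma))$ and normalize.

Immediately after the word at $v$ has been read, every $j\in J_q(v)$ takes the decision
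$$E_j(v)=\arg\min_{E\subseteq ch(v)}\Big\{a_v(E)+\sum_{u\in ch(v)\setminus E}\hat g_j(u)\Big\},\tag{5}$$
with ties broken in a fixed order. At that moment, the distributions $Q_x$ with $x\in T_v$ have been changed only by words on the path to $v$. Thus $E_j(v)$ depends only on the $q$-history of $v$, as required.

**Step 4: Find the best labeling.** The cost of a labeling with plan $X$ is
$$\Psi=a(X)+\sum_jw_j\sum_{v\text{ root}}g_j(v).$$
This is the actual cost of the decisions of all scenarios, whether or not the estimates are accurate. The part paid at $v$ is a function $\psi(v,\sigma)$ of the history $\sigma\in\Sigma_{t-1}(v)$. Each restriction on labelings concerns a single path. We can therefore minimize $\Psi$ with the recursion
$$\mathrm{Best}(v,\sigma)=\psi(v,\sigma)+\sum_{u\in ch(v)}\ \min_{\substack{\sigma'\in\Sigma_{t-1}(u)\\ \sigma'\text{ extends }\sigma}}\mathrm{Best}(u,\sigma'),\tag{6}$$
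minimizing over $\sigma$ at each root. Let $\Psi^*$ be the minimum cost.

> **Algorithm 1: Approximation scheme for tree instances**
>
> **Input:** A tree instance $I$ and $\varepsilon\in(0,1)$.
> **Output:** A first-stage plan.
>
> 1. Construct $I_1,\dots,I_{\bar s}$ by Step 1.
> 2. For each $s\le\bar s$ and $t\le\bar t$:
>    - Apply Steps 2–4 to $I_s$ and $t$, and take the plan of a labeling of minimum cost.
>    - Buy all highest heavy nodes.
>    - Add a cheapest plan covering the leaves of $A_s$ that are still uncovered. Call the result $X^{s,t}$.
> 3. Output the plan $X^{s,t}$ with the least objective value in $I$.

For a tree instance, let $D=\sum_jw_jC(N_j)$ be the objective value of the empty plan. Thus $\mathrm{opt}\le D$. We first show that Step 1 makes these two values comparable.

**Lemma 4.** *For some $s\le\bar s$, we have $\mathrm{opt}(I_s)\le(1+2\varepsilon)\,\mathrm{opt}(I)$ and $D(I_s)\le K\,\mathrm{opt}(I)$.*

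*Proof.* All notation in this proof refers to $I$. Let $X$ be optimal, and let $Z_j$ be a cheapest plan covering $N_j(X)$. Let $\omega_v$ be the total weight of the scenarios with $Z_{j,v}\ne\emptyset$, and put $\omega_v=0$ at leaves. Then $\sum_v\omega_vb_v\le\mathrm{opt}$.

Choose $\zeta$ uniformly from $[0,\Gamma/\varepsilon)$. Buy every node at which the sum of $\omega$ along the path from the root first exceeds $\zeta$. Node $v$ is bought with probability at most $\varepsilon\omega_v/\Gamma$. So for some $\zeta$, these purchases extend $X$ to a plan $X'$ at extra price at most $\varepsilon\,\mathrm{opt}$.

Call a node *open* if $X'$ does not cover it. Let $J(v)$ be the set of $j$ for which $Z_j$ does not cover $v$. If $v$ is open, the sum of $\omega$ over its ancestors is at most $\zeta$. Hence the scenarios outside $J(v)$ have total weight at most $\Gamma/\varepsilon$.

Define $z'(v)$ as in (2), but summing only over $j\in J(v)$. Since $C_v\le\Gamma b_v$, every open node satisfies $z'(v)\ge z(v)-b_v$. In particular, $z'(v)>2b_v$ at open marked nodes. An open leaf belongs to no $N_j$ with $j\in J(v)$, so it has $z'(v)=0$. Therefore $X'$ covers every marked leaf.

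Put $\bar z(v)=b_v$ if $v$ is marked and $\bar z(v)=z'(v)$ otherwise. Then $\bar z(v)\le3b_v$ for all $v$. At an internal node, using $E=Z_{j,v}$ in (1) gives
$$z'(v)\le\sum_{u\in ch(v)}\bar z(u)+\frac1\lambda\sum_jw_ja_v(Z_{j,v}).$$
The children in $X'_v$ contribute at most $3B\,a_v(X'_v)$ to the first sum. Thus every open internal node satisfies
$$\bar z(v)+b_v\mathbf 1[v\text{ marked}]\le\sum_{u\in ch(v)\text{ open}}\bar z(u)+3B\,a_v(X'_v)+\sum_jw_ja_v(Z_{j,v}).$$
Open leaves are unmarked and have $\bar z=0$. Summing over the open nodes gives
$$\sum_{v\text{ root}}\bar z(v)+\sum_{v\text{ open and marked}}b_v\le6B\,\mathrm{opt}.\tag{7}$$

By (7), for some $s\le\bar s$ the open marked nodes of generation $s$ have total scale at most $\varepsilon\,\mathrm{opt}/\Gamma$. Buying them extends $X'$ to a plan covering $A_s$. This plan shows that $\mathrm{opt}(I_s)\le(1+2\varepsilon)\mathrm{opt}$ and $C(A_s)\le3\,\mathrm{opt}$.

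Using $E=\emptyset$ in (1), we see that $z(v)$ at an internal node is at most the sum of $b_u$ over its marked children and $z(u)$ over its unmarked children. Hence $z(v)\le3Bb_v$. Since $z'=z$ at roots, (7) bounds the total scale of generation 1 by $6B\,\mathrm{opt}$. By (2) and induction, the total scale of generation $i$ is at most $6B(3B)^{i-1}\mathrm{opt}$.

Every leaf outside $A_s$ belongs to $R(v)$ for an unmarked root $v$ or for a marked internal node $v$ of generation less than $s$. Summing $\lambda z(v)$ over these nodes gives
$$\sum_jw_jC(N_j\setminus A_s)\le6B\lambda\sum_{i=0}^{s-1}(3B)^i\,\mathrm{opt}\le(K-4)\,\mathrm{opt}.$$
Together with $\sum_jw_jC(H_j)\le\mathrm{opt}$ and $C(A_s)\le3\,\mathrm{opt}$, this proves the bound on $D(I_s)$. $\square$

In Lemmas 5–8, the symbols $N_j$, $\Phi$, $\mathrm{opt}$ and $D$ refer to a fixed instance $I_s$.

**Lemma 5.** *For a plan $X$, define $G_j^X$ by the same recursion and the same pivots as $G_j$, but with leaf values $C_v(N_j(X))$. Then
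$$C_v(N_j(X))\le G_j^X(v)\le(1+\eta)C_v(N_j(X)).$$
Moreover, for every $t\le\bar t$ we have $M_j(v)\le\Lambda b_v$ and $V\le\Lambda D$.*

*Proof.* The lower bound holds because the recursion restricts the choices in (1). We prove the upper bound by induction. It is immediate at leaves and pivots. At any other node, let $E$ attain $C_v(N_j(X))$ in (1). Since $G_j^X\le G_j$ and $v$ is not a pivot, $\sum_{u\in E}G^X_j(u)\le(1+\eta)a_v(E)$. The induction hypothesis bounds the remaining children. For the empty plan, this gives $G_j(v)\le2C_v(N_j)\le2\Gamma b_v$.

The empty set is not a minimizer for $G_j$ at a pivot, so $G_j(y)\ge b_y$ for every pivot and every item $y$. Split the items in $T_v$ into at most $t$ antichains by repeatedly removing the highest ones. Since $G_j$ is additive at non-pivots, its sum over the first antichain is at most $G_j(v)$. Below a pivot $y$, its sum over the next antichain is at most
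$$\sum_{u\in ch(y)}G_j(u)\le2B\Gamma b_y\le2B\Gamma\,G_j(y).$$
Hence $M_j(v)\le(2B\Gamma)^{\bar t}G_j(v)\le2(2B\Gamma)^{\bar t}C_v(N_j)$. Both remaining claims follow. $\square$

**Lemma 6.** *The objective value of $X^{s,t}$ in $I$ is at most $\Psi^*+\eta D$.*

*Proof.* Let $X$ be the plan of the best labeling. A run makes feasible choices in the recursion for $f'_j$, so $\Phi'(X)\le\Psi^*$. Let $\bar X$ be obtained by buying the highest heavy nodes. Their subtrees are disjoint, so this adds at most $\Gamma\delta V\le\eta D$.

If a terminal is heavy or covered by $X$, then $\bar X$ covers all leaves of its subtree. Induction from the terminals now gives $C_v(N_j(\bar X))\le f'_j(v,X)$. Therefore $\Phi(\bar X)\le\Psi^*+\eta D$.

The price of the last addition in Algorithm 1 is the cost of the extra scenario of $I_s$, which is included in $\Phi(\bar X)$. After this addition $A_s$ is covered. So each original scenario needs only leaves that it needed in $I_s$ under $\bar X$. $\square$

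**Lemma 7.** *For some $t\le\bar t$, there is a plan $X^*$ that is a valid layer 0 of a labeling and satisfies $\Phi'(X^*)\le\mathrm{opt}+4\eta D$.*

*Proof.* We first choose $t$. Let $X$ minimize $\Phi$. Then $a(X|T_v)\le\Gamma b_v$ for all $v$, since otherwise it would be cheaper to buy $v$.

Fix $j$, and let the plan $Z$ consist of minimizing sets at the pivots in the recursion for $G_j^X$. Call a node *exposed* if neither $X$ nor $Z$ covers it. Call an exposed node $v$ *paying* if $X_v\cup Z_v\ne\emptyset$ or $v$ is a leaf of $N_j$.

Let $v_0$ be an exposed pivot of generation 1. The paying nodes in $T_{v_0}$ have total scale at most
$$a(X|T_{v_0})+G_j^X(v_0)\le2\Gamma G_j(v_0).$$
For an exposed node $v\in T_{v_0}$, let $\gamma(v)$ be $G_j(v)$ minus the sum of $G_j$ over its exposed children. These numbers sum to $G_j(v_0)\ge0$. At a paying node, $\gamma(v)\le2\Gamma b_v$. At a non-paying node all children are exposed, so $\gamma(v)\le-\eta b_v$ if $v$ is a pivot and $\gamma(v)=0$ otherwise. It follows that the exposed pivots in $T_{v_0}$ have total scale at most
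$$2\Gamma G_j(v_0)(1+2\Gamma/\eta)\le6\Gamma^2G_j(v_0)/\eta.$$

The values $G_j(v_0)$ sum to at most $2C(N_j)$. Summing over the scenarios with their weights, the exposed pivots have total scale at most $12\Gamma^2D/\eta$. For some $t\le\bar t$, generation $t$ contributes at most $\eta D/\Gamma$ to this sum.

Use the sets of $Z$ at the choice nodes in the recursion for $f_j(\cdot,X)$. A terminal $y$ reached by these choices has price at most $G_j^X(y)$, unless it is an exposed pivot of generation $t$. In that case its price is at most $\Gamma b_y$. By Lemma 5,
$$\Phi^t(X)\le(1+\eta)\mathrm{opt}+\eta D\le\mathrm{opt}+2\eta D.$$

Now let $X'$ minimize $\Phi^t$. Removing its selections at the nodes of $T_v$ raises only the prices of terminals $y\in T_v$, each by at most $\Gamma b_y$. Optimality therefore implies
$$a(X'|T_v)\le\Gamma\mu(v).\tag{8}$$
At a light node the right side is less than $\Gamma\delta b_v\le b_v$, so $X'_v=\emptyset$.

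Consider the effect of pruning. Prices of old terminals do not increase. Let $y$ be a new terminal of $j$, and note that $f_j(y,X')\ge C_y(N_j(X'))$. If $y$ is heavy or covered, its new price $C_y(H_j)$ is at most $f_j(y,X')$. Otherwise $y$ is light and not covered, and (8) gives
$$C_y(N_j)\le C_y(N_j(X'))+a(X'|T_y)\le f_j(y,X')+\Gamma\delta b_y.$$
Thus $\Phi'(X')\le\Phi^t(X')+\Gamma\delta V\le\mathrm{opt}+3\eta D$.

Finally, group the nodes with $X'_v\neq\emptyset$ by their number of ancestors with this property. Since $a(X')\le\Phi^t(X')\le3D$, one of the first $L_0$ groups has total scale at most $\eta D/\Gamma$. Buy the nodes of that group, and empty the sets $X'_x$ strictly below them. The resulting plan $X^*$ covers every node covered by $X'$ and costs at most $\eta D$ more. It has no symbols at light nodes and at most $L_0$ symbols on each path. $\square$

**Lemma 8.** *For $t$ and $X^*$ as in Lemma 7, we have $\mathbb E[\Psi^*]\le\Phi'(X^*)+\eta D$, where the expectation is over the samples of Step 3.*

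*Proof.* We construct one labeling with layer 0 equal to $X^*$ and bound its expected cost. Suppose that layers $0,\dots,q-1$ have been constructed, and condition on all samples of these layers. This fixes the functions $\phi_x^{j,u}$, the histories $\sigma_x$ and the values $g_j(u)$ in (4).

We write layer $q$ in the order in which it is read, performing the updates as we go. At node $v$, call $j\in J_q(v)$ *wrong* if currently $|\hat g_j(u)-g_j(u)|>\xi b_v$ for some $u\in ch(v)$. Repeat the following.

1. If the wrong scenarios have at most a $\xi$ fraction of the weight of $J_q(v)$, end the word. This includes the case $J_q(v)=\emptyset$.
2. Otherwise, if the path to $v$ already has $L_q$ symbols in this layer, end the word and say that $v$ *fails*.
3. Otherwise, examine the next sample $j$ at $v$. If it is wrong because of a child $u$, write $(u,\chi)$, where $\chi$ is the sign of $g_j(u)-\hat g_j(u)$. If it is not wrong, write skip.

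The result satisfies all restrictions on labelings.

*Progress of an update.* Consider an update at $v$ for $j$ and $u$, and write $\phi_x=\phi_x^{j,u}$. Its values lie in $[0,\bar\phi_x]$, where
$$\bar\phi_x=\sum_{y:\ x\in T_{\pi(y)}}\frac{\Gamma b_y}{\mu(\pi(y))}.$$
Two subtrees are disjoint or nested. If $T_{\pi(y')}\subseteq T_{\pi(y)}$, then their intersection has $\nu$-mass $\mu(\pi(y'))$, and $y'\in T_{\pi(y)}$. Expanding the square gives
$$\sum_{x\in T_v}\nu(x)\bar\phi_x^2\le2\Gamma^2\sum_yb_y\frac{M_j(\pi(y))}{\mu(\pi(y))}\le\frac{2\Gamma^2\Lambda}{\delta}M_j(v)\le\Lambda'b_v.\tag{9}$$
Here we used Lemma 5 and the fact that $\pi(y)$ is not light.

Define the potential
$$\Omega=\sum_x\nu(x)\ln\frac1{Q_x(\sigma_x)}.$$
It is nonnegative, and by (3) it is initially at most $V\ell_{q-1}$. By Lemma 3, (4) and (9), the update changes it by
$$\begin{aligned}
\sum_{x\in T_v}\nu(x)\Big(-\chi\theta\phi_x(\sigma_x)+\ln\mathbb E_{Q_x}[e^{\chi\theta\phi_x}]\Big)
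&\le-\theta\,|g_j(u)-\hat g_j(u)|+\theta^2\Lambda'b_v/8\\
&\le-\theta\xi b_v/2.
\end{aligned}$$
Hence the sum of $b_v$ over all updates of this layer is at most $2V\ell_{q-1}/(\theta\xi)$.

*Failed nodes.* The next sample is independent of everything examined before it. So whenever a symbol is written, it is an update with conditional probability at least $\xi$. If $len(v)$ is the length of the word at $v$, it follows that
$$\mathbb E\Big[\sum_vlen(v)\,b_v\Big]\le\frac{2V\ell_{q-1}}{\theta\xi^2}.$$
The path to a failed node carries $L_q$ symbols, and nodes with nonempty words are not heavy. Therefore
$$L_q\sum_{x\text{ fails}}\nu(x)\le\sum_x\nu(x)\sum_{v:\ x\in T_v}len(v)=\sum_vlen(v)\,\mu(v)\le\frac1\delta\sum_vlen(v)\,b_v.$$
Since $L_q\ge\beta\ell_{q-1}$, the failed nodes of this layer have expected $\nu$-mass at most $\xi V$.

*Cost of the labeling.* For a choice node $v$ of $j$, put
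$$err_j(v)=g_j(v)-\min_{E\subseteq ch(v)}\Big\{a_v(E)+\sum_{u\in ch(v)\setminus E}g_j(u)\Big\}.$$
We always have $err_j(v)\le g_j(v)\le\Gamma M_j(v)\le\Gamma\Lambda b_v$. If $j$ is not wrong when its decision is taken, then (5) gives $err_j(v)\le2B\xi b_v$.

The sum of $w_jb_v$ over all pairs of a scenario and one of its choice nodes is at most $V$. Wrong scenarios at nodes that do not fail contribute at most $\xi V$ to this sum. Failed nodes contribute at most $\bar t\xi V$ in expectation, over all layers. Thus
$$\mathbb E\Big[\sum_jw_j\sum_verr_j(v)\Big]\le\big(2B+\Gamma\Lambda(1+\bar t)\big)\xi V\le\eta D.\tag{10}$$

Since $g_j(u)\ge f'_j(u,X^*)$, every choice node satisfies
$$g_j(v)-f'_j(v,X^*)\le err_j(v)+\sum_{u\in ch(v)}\big(g_j(u)-f'_j(u,X^*)\big).$$
The difference $g_j-f'_j$ is zero at terminals and additive over the children at the remaining nodes. Hence $\Psi\le\Phi'(X^*)+\sum_jw_j\sum_verr_j(v)$. As $\Psi^*\le\Psi$, the lemma follows from (10). $\square$

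**Theorem 1.** *Fix $\alpha\ge1$, a dimension $d$ and $\varepsilon\in(0,1)$. There is a randomized algorithm for the SPC problem in $\mathbb R^d$, with $k$ explicitly listed scenarios, that always returns a feasible solution and has expected cost at most $(1+\varepsilon)OPT$. It uses $f(\varepsilon,\alpha,d)\cdot(nmk)^{O(1)}$ operations on real numbers, where the exponent is an absolute constant.*

*Proof.* Consider Algorithm 1 on a tree instance $I$. Take $s$ from Lemma 4 and $t$ from Lemma 7. Neither depends on the samples. By Lemmas 6–8, the expected objective value of the output is at most
$$\mathrm{opt}(I_s)+6\eta D(I_s)\le(1+8\varepsilon)\,\mathrm{opt}(I).$$
Instances with $OPT=0$ are solved by disks of radius zero. Lemmas 1 and 2 therefore give a feasible solution of the SPC instance with expected ratio at most
$$(1+\varepsilon)^3(1+\sqrt d\,\varepsilon)^\alpha(1+8\varepsilon).$$
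Rescaling $\varepsilon$ by a factor depending on $\alpha$ and $d$ gives the stated ratio.

For the running time, the definition of the budgets implies $L_0+\dots+L_q\le L_0(2+\beta\ln Y)^q$. By (3), the number of histories of a node is at most
$$\exp\Big(O_{\varepsilon,\alpha,d}\big((\log(h+2))^{\bar t}\big)\Big)\le f_1(\varepsilon,\alpha,d)\,2^h$$
for some function $f_1$, because $\bar t$ does not depend on $h$. The same bound holds for the budgets.

Compute the tables of the functions $\phi_x^{j,u}$ and of the decisions one layer at a time. Each decision is obtained by replaying the updates in one history. Then evaluate (6). This takes time polynomial, of absolute degree, in the number of nodes, $k$, $2^B$ and the bound above. There are $\bar s\,\bar t$ iterations, and $2^h\le8nmk^4/\varepsilon^6$ by Lemma 2. $\square$

The cost is never below $OPT$, so by Markov's inequality it is at most $(1+2\varepsilon)OPT$ with probability at least $1/2$. Independent repetitions make the failure probability exponentially small.

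**Theorem 2.** *If $\alpha$ is part of the input, the SPC problem in the plane is APX-hard, even when $\alpha$ is an integer bounded by a polynomial in $m$ and all weights are 1.*

*Proof.* Minimum vertex cover is APX-hard on cubic graphs [17]. Take a cubic graph with vertices $1,\dots,m$, edge set $\mathcal E$ and vertex cover number $vc$. For each vertex $i$, place a sensor at
$$s_i=\Big(\frac{m^2-i^2}{m^2+i^2},\ \frac{2im}{m^2+i^2}\Big)$$
on the unit circle, and a user at $u_i=2s_i$. Place one more user $u_0$ at the origin, and let $U_0=\{u_1,\dots,u_m\}$. Each edge $\{i,i'\}$ gives a scenario with users $\{u_0,u_i,u_{i'}\}$, probability $1/|\mathcal E|$ and coefficient $|\mathcal E|$. Put $c_0=1$ and $\alpha=m^3$.

For $i\ne i'$ we have
$$|s_i-s_{i'}|=\frac{2m|i-i'|}{\sqrt{(m^2+i^2)(m^2+i'^2)}}\ge\frac1m,\qquad|s_i-u_{i'}|^2=1+2|s_i-s_{i'}|^2\ge1+\frac2{m^2}.$$
So the unit disk at $s_i$ contains exactly the users $u_0$ and $u_i$. A disk at $s_i$ containing any other user costs at least $(1+2/m^2)^{m^3/2}>m$, and can be replaced by all $m$ unit disks in the same stage. Every other disk can be shrunk to radius 1 or deleted. We may thus assume that only unit disks are used.

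Let $W$ be the set of vertices whose disks are chosen in the first stage. Since $u_0\notin U_0$, the least cost of a scenario is 1 if its edge meets $W$, and 2 otherwise. Adding one endpoint of each edge missed by $W$ turns a solution of cost $x$ into a vertex cover of size at most $x-|\mathcal E|$. In particular, $OPT=|\mathcal E|+vc$. Since $|\mathcal E|\le3\,vc$, a $(1+\varepsilon)$-approximate solution gives a vertex cover of size at most $(1+4\varepsilon)\,vc$. $\square$

## 4 Conclusions

For fixed $\alpha$ and fixed dimension, the two-stage stochastic power cover problem with explicitly listed scenarios has an efficient randomized approximation scheme. This improves the ratio $O(\alpha)$ of [1] to $1+\varepsilon$. When $\alpha$ is part of the input, the planar problem is APX-hard.

We do not know whether the scheme can be made deterministic or extended to general metrics. Our proof also does not cover more than two stages, or the variant in which enlarging a first-stage disk costs only the difference in power.

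## References

1. Cao, M.: An approximation algorithm for stochastic power cover problem. In: NCTCS 2023. CCIS, vol. 1944, pp. 96–106. Springer (2024)
2. Alt, H., Arkin, E.M., Brönnimann, H., et al.: Minimum-cost coverage of point sets by disks. In: SoCG 2006, pp. 449–458 (2006)
3. Charikar, M., Panigrahy, R.: Clustering to minimize the sum of cluster diameters. J. Comput. Syst. Sci. **68**(2), 417–441 (2004)
4. Lev-Tov, N., Peleg, D.: Polynomial time approximation schemes for base station coverage with minimum total radii. Comput. Netw. **47**(4), 489–501 (2005)
5. Bilò, V., Caragiannis, I., Kaklamanis, C., Kanellopoulos, P.: Geometric clustering to minimize the sum of cluster sizes. In: ESA 2005. LNCS, vol. 3669, pp. 460–471. Springer (2005)
6. Grandoni, F., Gupta, A., Yadav, J.: A PTAS for the minimum sum of radii problem. arXiv:2612.20647 (2026)
7. Liu, X., Li, W., Xie, R.: A primal-dual approximation algorithm for the k-prize-collecting minimum power cover problem. Optim. Lett. **16**(8), 2373–2385 (2022)
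8. Dai, H., Deng, B., Li, W., Liu, X.: A note on the minimum power partial cover problem on the plane. J. Comb. Optim. **44**(2), 970–978 (2022)
9. Liu, X., Li, W., Dai, H.: Approximation algorithms for the minimum power cover problem with submodular/linear penalties. Theoret. Comput. Sci. **923**, 256–270 (2022)
10. Ravi, R., Sinha, A.: Hedging uncertainty: approximation algorithms for stochastic optimization problems. Math. Program. **108**(1), 97–114 (2006)
11. Shmoys, D.B., Swamy, C.: An approximation scheme for stochastic linear programming and its application to stochastic integer programs. J. ACM **53**(6), 978–1012 (2006)
12. Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: SODA 2012, pp. 1576–1585 (2012)
13. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM **32**(1), 130–136 (1985)
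14. Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. J. Comput. Syst. Sci. **58**(1), 193–210 (1999)
15. Hardt, M., Rothblum, G.N.: A multiplicative weights mechanism for privacy-preserving data analysis. In: FOCS 2010, pp. 61–70 (2010)
16. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**(301), 13–30 (1963)
17. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoret. Comput. Sci. **237**(1–2), 123–134 (2000)
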